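# Refresh-and-select: How long a stream must be to replace a pool

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning saves labels by choosing which points to label. Many selection rules are designed for a *pool* of $m$ points, from which $q$ are picked in any order. Data often arrives instead as a *stream*, in which each point must be labeled immediately or never. Sabato and Hess (2016) asked how long a stream is needed to reproduce the output distribution of a pool algorithm when the data distribution is unknown. They left open whether utility-based algorithms can be emulated with exactly $q$ labels and a stream length linear in $q$.

We show that they can, and we determine the worst-case cost exactly. For all $1\le q<m$, the optimal expected stream length is $m-1+mq$ for utility-based algorithms and $m-1+m\sum_{j<q}\binom{m-1}{j}$ for arbitrary ones. A single black-box emulator that stores $m$ points attains both values. We also quantify the effect of spare labels: for fixed $q$ and a budget of $b$ labels, the optimal length for arbitrary algorithms is $\Theta\big(m(m/b)^{q-1}\big)$.

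## 1 Introduction

When unlabeled data is cheap and labels are expensive, a learner benefits from choosing the points that get labeled. There are two standard protocols for doing so. In the pool-based protocol, the learner sees a whole sample and requests labels in any order [8, 13]. In the stream-based protocol, points arrive one at a time, and a label can only be requested for the current point [3].

The protocol is often dictated by the application. A stored document can be annotated at any time, but a patient or a website visitor can only be tested while present. Many popular selection rules, on the other hand, need a pool: they repeatedly pick the most uncertain point [8], the point closest to the decision boundary [13], or the point farthest from all earlier picks [11]. It is therefore useful to *emulate* a pool algorithm on a stream, that is, to collect a labeled set with exactly the distribution that the pool algorithm would have produced. Every guarantee about that set then transfers unchanged.

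Sabato and Hess [9] introduced this problem and gave the first bounds on the required stream length. They closed with three directions:

1. Can utility-based algorithms, such as those above, be emulated with a stream length linear in $q$ and no wasted labels?
2. Does the stream length fall smoothly towards $m$ as the label budget grows?
3. Does relaxing exact equivalence allow for shorter streams?

We address these questions with an emulator that we call *Refresh-and-Select*. It keeps a virtual pool, replaces one random unlabeled member at a time, and requests a label when the pool algorithm would pick the newcomer. Our contributions are as follows:

- We prove that Refresh-and-Select emulates every pool algorithm with exactly $q$ labels, and we give a formula for its expected stream length (Theorem 1). For utility-based algorithms, the length is at most $m-1+mq$ (Corollary 1). This answers the first question.
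- We prove that the emulator is worst-case optimal for all $q<m$, including the additive term. This holds both for utility-based and for arbitrary algorithms (Theorem 2). For $q\le m/3$, binary labels already force the same length up to a factor of four (Proposition 2).
- We determine the trade-off between labels and stream length for arbitrary algorithms, up to a factor depending only on $q$ (Proposition 1 and Corollary 3). We also show that lower bounds of order $\binom mq$ and $mq$ survive a constant error in total variation, the latter when $m\gtrsim q\log q$ (Proposition 3).

Section 2 reviews related work and Section 3 introduces the model. Section 4 presents the emulator, and Section 5 the lower bounds. All proofs are in Appendix B.

## 2 Related work

Most work on active learning analyzes a particular algorithm in one of the two protocols; see [12] for a survey. We focus on generic conversions between the protocols, and on the sampling ideas that we use.

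**Pools and streams.** The closest work is that of Sabato and Hess [9], whose model we adopt. For arbitrary pool algorithms, they give a rejection sampler that redraws the whole unlabeled part of the pool at every attempt. It uses $q$ labels and a stream of expected length at most $m^2(em/(q-1))^{q-1}$. Their lower bound has an exponent of roughly $q/2$ and requires $m$ to be at least of order $q^2\log q$.

For utility-based algorithms with $q\le m/2$, they repeatedly solve a secretary problem. This takes a stream of length $O(mq)$, but uses about $eq$ labels in expectation. For emulators with exactly $q$ labels, they prove a lower bound of order $mq/\log q$. The journal version [10] also studies an intermediate model in which future unlabeled points are known in advance. We assume no such knowledge, and replace both pairs of bounds by exact values.

**Recycling samples.** Given an unordered i.i.d. sample, each of its members is equally likely to have arrived last. This observation underlies the independence of errors in conformal prediction [15]. Correa et al. [4] use it for prophet inequalities: comparing each new value with a random subset of the old ones keeps the rejected values "fresh-looking". For $q=1$ and a real-valued utility, our emulator is a bounded-memory version of their idea. To handle later rounds and arbitrary selection rules, we combine it with a Gibbs update [5], implemented by rejection sampling [14].

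**Lower bounds for sampling.** A sampler that must accept or reject each proposal on arrival needs, on average, at least as many proposals as the largest ratio between target and proposal densities; see, for example, Goc and Flamich [6]. Our lower bounds use the same counting step. The additional difficulty is that the target is an unordered set, which the emulator may assemble in any order.

## 3 Formal setup

Let $D$ be an unknown distribution over examples $z=(x,y)\in\mathcal X\times\mathcal Y$, with point $x$ and label $y$. All spaces are standard Borel and all algorithms are measurable. We fix integers $1\le q<m$ and write $[m]=\{1,\dots,m\}$. The case $q=m$ is trivial, as one can label the first $m$ points of the stream.

A *pool algorithm* $\mathcal A$ operates on a pool $Z=(Z_1,\dots,Z_m)\sim D^m$. It sees all $m$ points, but initially no labels. In each of $q$ rounds, it selects a new slot and observes the label in it. It may use an independent random seed. We write $i_j(Z)$ for the slot selected in round $j$, and
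$$J_j(Z)=\{i_1(Z),\dots,i_j(Z)\},\qquad J_0(Z)=\emptyset .$$
The output is the unordered collection of examples in the slots $J_q(Z)$.

A *stream algorithm* reads the points of an i.i.d. sequence from $D$. It may *select* the current point, which reveals its label. It may remember earlier points, but cannot select them. It eventually stops and outputs $q$ of its selected examples, again unordered. Its *stream length* $T$ is the number of points that it reads.

**Definition 1 (Emulator).** A stream algorithm *emulates $\mathcal A$ with $b$ labels* if it selects at most $b$ points and, for every $D$, its output has the same distribution as that of $\mathcal A$. It is an *$\varepsilon$-approximate* emulator if the two distributions are always within $\varepsilon$ in total variation.

Unless stated otherwise, $b=q$. Every selected example is then part of the output.

### 3.1 Two Classes of Pool Algorithms

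**Utility-based algorithms.** There is a function $U(x,H)$ of a point and of the sequence $H$ of examples selected so far. Each round selects the remaining slot of largest utility, with ties broken by index. All three rules mentioned in the introduction are of this form.

**General algorithms.** Each selection may depend arbitrarily on the unlabeled pool and the observed labels. Examples include rules that cluster the pool first, or that optimize over batches.

For either class, the *optimal stream length* is
$$T^\star=\sup_{\mathcal X,\mathcal Y,\mathcal A}\ \inf_{\text{emulators of }\mathcal A}\ \sup_D\ \mathbb E_D[T].$$
We denote the two values by $T^\star_{\rm util}$ and $T^\star_{\rm all}$. The emulator in this definition may be tailored to $\mathcal A$. Appendix A summarizes the notation.

## 4 Refresh-and-Select

The emulator keeps a buffer $Z$ with $m$ slots, and the set $\Lambda$ of slots whose labels it has requested. It draws the seed of $\mathcal A$ once and then keeps it fixed.

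> **Refresh-and-Select.** Set $j=0$ and $\Lambda=\emptyset$. Draw a slot $I$ uniformly from $[m]$, and fill the other slots with the first $m-1$ stream points. Then repeat the following *attempt*:
>
> 1. **Refresh.** Overwrite slot $I$ with the next stream point. Repeat this until $J_j(Z)\subseteq\Lambda$.
> 2. **Select.** If $i_{j+1}(Z)=I$, select the point just read, add $I$ to $\Lambda$, and increase $j$ by one.
> 3. If $j=q$, output the examples in the slots $J_q(Z)$ and stop. Otherwise, draw a new $I$ uniformly from $[m]\setminus\Lambda$.

Both tests use only known labels. To run them, we simulate $\mathcal A$ on the buffer and abort if one of its first $j$ selections lies outside $\Lambda$. If none does, the simulation also reveals $i_{j+1}(Z)$.

**Output distribution.** The refresh step resamples slot $I$ from its conditional distribution, so the buffer remains a typical pool. Given the buffer, $I$ is uniform over the $m-j$ unlabeled slots. An attempt therefore succeeds with probability $1/(m-j)$, *whatever the buffer contains*. Neither success nor failure biases the buffer, and there is no need to discard it after a failure.

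**Stream length.** The cost of a refresh depends on how much an unselected point can influence the earlier selections. The following quantity measures this. We write $Z_{-i}$ for the pool without slot $i$.

**Definition 2 (Prefix count).** Fix the seed, a slot $i$, and $Z_{-i}$. A set $J\subseteq[m]\setminus\{i\}$ with $|J|<q$ is *reachable* if $J_{|J|}(Z)=J$ with positive probability over $Z_i\sim D$. The *prefix count* $K(\mathcal A,D)$ is the expected number of reachable sets, over the seed, a uniform slot $i$, and $Z_{-i}\sim D^{m-1}$.

**Theorem 1.** *Refresh-and-Select emulates every pool algorithm $\mathcal A$ with exactly $q$ labels. For every $D$,*
$$\mathbb E_D[T]=m-1+m\,K(\mathcal A,D).$$

We prove Theorem 1 in Appendix B.1. It reduces the analysis of any particular algorithm to counting reachable sets.

### 4.1 Utility-based Algorithms

Under a utility-based rule, a point has no effect on the run until it is selected. There is thus at most one reachable set of each size.

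**Corollary 1.** *For every utility-based algorithm, Refresh-and-Select uses exactly $q$ labels and has $\mathbb E[T]\le m-1+mq$. The same holds for algorithms that, in each round, sample a remaining point with probability proportional to a weight $w(x,H)>0$.*

We prove Corollary 1 in Appendix B.2. It answers the first question of Sabato and Hess in the affirmative. The second part covers softmax selection, as well as $k$-means++ sampling [1] on distinct points, which is used for active learning in [2].

### 4.2 General Algorithms

For an arbitrary algorithm, every subset of $[m]\setminus\{i\}$ of size below $q$ might be reachable. We define
$$K_{\rm util}=q,\qquad K_{\rm all}=\sum_{j=0}^{q-1}\binom{m-1}{j}.$$
Theorem 1 immediately gives the following bound.

**Corollary 2.** *For every pool algorithm, Refresh-and-Select has $\mathbb E[T]\le m-1+mK_{\rm all}$.*

For $q\geq 2$ we have $K_{\rm all}\le(em/(q-1))^{q-1}$, so this improves the bound of [9] by a factor of order $m$. For $q=1$, it shows that *any* rule for choosing one of $m$ points can be emulated with $2m-1$ points on average.

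### 4.3 Can Spare Labels Shorten the Stream?

Suppose that the emulator may request $b=q+r\le m$ labels. We make two changes.

- Initially, $\Lambda$ is a uniform $r$-subset of $[m]$, and $I$ is uniform outside it. The points that fill the slots of $\Lambda$ are selected as they arrive.
- In step 2, if $i_{j+1}(Z)$ already lies in $\Lambda$, we compare $I$ with an independent uniform slot from $[m]\setminus\Lambda$ instead.

**Proposition 1.** *The modified algorithm emulates every pool algorithm with $b=q+r$ labels, and*
$$\mathbb E[T]\le m-1+\sum_{j=0}^{q-1}(m-j-r)\,\frac{\binom mj}{\binom{j+r}{j}}.$$

We prove Proposition 1 together with Theorem 1 in Appendix B.1. Spare labels help because a refresh may now end with any prefix that lies inside the labeled set. Section 5.3 shows that the resulting dependence on $m$ and $b$ is optimal.

## 5 Lower Bounds

Refresh-and-Select treats $\mathcal A$ as a black box and follows its rounds one by one. A tailored emulator could try to collect the output in a more convenient order. We now show that this does not help in the worst case. All hard distributions below have non-atomic marginals on $\mathcal X$, and ties in utility have probability zero.

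### 5.1 Large Label Sets

**Theorem 2.** *For all $1\le q<m$,*
$$T^\star_{\rm util}=m-1+mq,\qquad T^\star_{\rm all}=m-1+m\sum_{j=0}^{q-1}\binom{m-1}{j}.$$
*Both suprema are approached by deterministic pool algorithms with finite label sets.*

We prove Theorem 2 in Appendix B.3. The construction adds rare *keys* to the data. A key is selected if its code matches a signature of the points selected before it. A pool has $m$ chances to contain a key, and $K\in\{K_{\rm util},K_{\rm all}\}$ codes that it can match.

The emulator is more constrained. It cannot take a key before the matching points, as it does not control their labels. It also cannot hold additional points when it takes the key, as the key's label might veto one of them. It can thus use only one code at a time, and must read $mK$ points to find keys often enough. A third type of point forces it to let the first $m-1$ points pass.

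At $q=m-1$, the two optimal lengths are $m^2-1$ and $m2^{m-1}-1$. With one more label, both drop to $m$. The improvement from spare labels is therefore not smooth when $q$ is close to $m$.

### 5.2 Binary Labels

The proof of Theorem 2 uses many distinct labels. If the pool algorithm selects at most a third of the pool, this affects only the constant.

**Proposition 2.** *Let $q\le m/3$. In each of the two classes, there are a pool algorithm with binary labels and a distribution $D$ under which every emulator has $\mathbb E[T]\ge mK/2$, where $K$ is $K_{\rm util}$ or $K_{\rm all}$, respectively. This holds even if the emulator knows $D$.*

We prove Proposition 2 in Appendix B.4. Compared with the lower bounds of [9], it removes the logarithm for utility-based algorithms. For general algorithms and fixed $q$, it raises the exponent of $m$ to $q$.

### 5.3 Can Approximation Shorten the Stream?

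The preceding bounds rely on rare events, which an approximate emulator could ignore. Our next proposition shows that most of the cost remains.

**Proposition 3.** *Let $0\le\varepsilon<1/2$. The following hold even if the emulator knows $D$.*

1. *There are a pool algorithm that ignores labels and a distribution $D$ such that, for all $q\le b\le m$, every $\varepsilon$-approximate emulator with $b$ labels has*
$$\mathbb E[T]\ge\Big(\frac12-\varepsilon\Big)M,\qquad\text{where } M=\binom mq\Big/\binom{b-1}{q-1}.$$
2. *If $m\ge2q\ln(16q)$, there are a utility-based algorithm with binary labels and a distribution $D$ such that every $\varepsilon$-approximate emulator with $q$ labels has $\mathbb E[T]\ge(\frac12-\varepsilon)mq-m$.*

We prove Proposition 3 in Appendix B.5. Combining its first part with Proposition 1 yields the trade-off between labels and stream length. Let $T^\star_{\rm all}(b)$ be the optimal length for exact emulation with $b$ labels.

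**Corollary 3.** *For all $q\le b\le m$,*
$$\frac1{2q}\,m\Big(\frac mb\Big)^{q-1}\le T^\star_{\rm all}(b)\le 2q^q\,m\Big(\frac mb\Big)^{q-1}.$$
*If $b\le m-q$, we also have $M/2\le T^\star_{\rm all}(b)\le q(q+1)M$.*

We prove Corollary 3 in Appendix B.6. For fixed $q$, it confirms the smooth improvement anticipated in [9], and identifies its rate.

## 6 Discussion

Our results determine the worst-case cost of replacing a pool by a stream when no label may be wasted. After an initial $m-1$ points, the cost is $m$ points per reachable prefix. Rules that score points individually have at most $q$ such prefixes, while rules that react to the whole pool can have exponentially many.

Several refinements remain open. Our exact lower bounds use large label sets, and we do not determine the optimal length for binary labels when $q$ is close to $m$. The trade-off in Corollary 3 is tight only up to factors depending on $q$, and we have no matching trade-off for utility-based algorithms. Finally, it would be useful to bound the prefix count of practical batch methods such as [7], as Theorem 1 turns any such bound into a streaming guarantee.

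## A Notation Table

| Symbol | Description |
|---|---|
| $m$, $q$ | Pool size and number of pool selections |
| $b=q+r$ | Label budget of the emulator |
| $Z$, $Z_{-i}$ | Pool or buffer, and the same without slot $i$ |
| $i_j(Z)$, $J_j(Z)$ | Slot selected in round $j$, and set of the first $j$ selected slots |
| $\Lambda$, $I$ | Set of labeled slots, and slot being refreshed |
| $T$ | Number of stream points read |
| $K(\mathcal A,D)$ | Prefix count |
| $K_{\rm util}$, $K_{\rm all}$ | $q$ and $\sum_{j<q}\binom{m-1}{j}$ |
| $M$ | $\binom mq/\binom{b-1}{q-1}$ |

## B Proofs

### B.1 Proof of Theorem 1 and Proposition 1

We treat all $0\le r\le m-q$ at once; Theorem 1 is the case $r=0$. By conditioning on the seed, we may assume that $\mathcal A$ is deterministic.

For the analysis, the buffer also contains the hidden labels of its points. We place an independent dummy example in the slot that is initially empty. It is overwritten before it is used.

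Let $\mu_j$ be the following distribution of $(Z,\Lambda)$. First, $Z\sim D^m$. Given $Z$, the set $\Lambda$ is uniform among the $c_j=\binom{m-j}{r}$ sets of size $j+r$ that contain $J_j(Z)$. The initial state has distribution $\mu_0$.

For $j<q$, let $n_j=m-j-r\geq 1$ be the number of unlabeled slots. For a set $S$ of size $j+r$ and a slot $i\notin S$, define
$$p_{S,i}(Z_{-i})=\Pr\big[J_j(Z)\subseteq S\mid Z_{-i}\big],\qquad
\kappa_j=\frac1{c_j}\sum_{i=1}^m\ \sum_{\substack{S\not\ni i\\ |S|=j+r}}\Pr\big[p_{S,i}(Z_{-i})>0\big],$$
where $Z\sim D^m$.

**Lemma 1.** *Consider an attempt that starts from $(Z,\Lambda)\sim\mu_j$ with $j<q$.*

1. *It reads $\kappa_j/n_j$ points in expectation.*
2. *It selects a point with probability $1/n_j$.*
3. *Conditional on failure, the new state has distribution $\mu_j$. Conditional on success, it has distribution $\mu_{j+1}$.*

*Proof.* Fix $S$ and $i\notin S$, and abbreviate $p=p_{S,i}(Z_{-i})$. We have
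$$\Pr[\Lambda=S,\ I=i\mid Z]=\frac{\mathbb I[J_j(Z)\subseteq S]}{c_jn_j}.$$
Given $Z_{-i}$, the event $\{\Lambda=S,I=i\}$ thus has probability $p/(c_jn_j)$.

Condition on $Z_{-i}$ and on this event, so that $p>0$ almost surely. Then $Z_i$ has distribution $D$ conditioned on the set of values for which $J_j(Z)\subseteq S$. This set has mass $p$. The refresh step returns the first stream example in the same set. Hence it returns an example with the same conditional distribution, and it reads $1/p$ points in expectation.

Multiplying $1/p$ by $p/(c_jn_j)$, taking expectations, and summing over $S$ and $i$ proves the first claim. We have also shown that the refreshed buffer $Z'$ satisfies
$$(Z',\Lambda,I)\overset{d}{=}(Z,\Lambda,I).\tag{1}$$

Let $I^\star\notin\Lambda$ be the slot with which $I$ is compared in step 2. It is a function of $(Z',\Lambda)$ and independent randomness. By (1), given $(Z',\Lambda,I^\star)$, the slot $I$ is uniform over the $n_j$ slots outside $\Lambda$. The success event $\{I=I^\star\}$ therefore has probability $1/n_j$ and is independent of $(Z',\Lambda,I^\star)$. This proves the second claim, and the third in the case of failure.

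For the case of success, it remains to show that $(Z',\Lambda\cup\{I^\star\})\sim\mu_{j+1}$. By (1), $Z'\sim D^m$. Given $Z'$, the set $\Lambda\cup\{I^\star\}$ has size $j+1+r$ and contains $J_{j+1}(Z')$. Its conditional distribution is invariant under permutations of the slots outside $J_{j+1}(Z')$, so it is uniform among such sets. ∎

Each attempt ends at a stopping time, so the unread part of the stream is i.i.d. and independent of the past. We can therefore apply Lemma 1 inductively. Conditional on any possible sequence of outcomes with $j$ successes, the state has distribution $\mu_j$.

The number of attempts made with a given value of $j$ is geometric with mean $n_j$, so the emulator stops almost surely. Its final state has distribution $\mu_q$. In particular, the final buffer has distribution $D^m$, and the slots $J_q(Z)\subseteq\Lambda$ hold selected examples. The output therefore has the same distribution as that of $\mathcal A$. The number of labels is $|\Lambda|=q+r$.

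Conditional on the outcomes of all earlier attempts, an attempt made after $j$ successes reads $\kappa_j/n_j$ points in expectation. Summing over attempts gives
$$\mathbb E[T]=m-1+\sum_{j=0}^{q-1}n_j\cdot\frac{\kappa_j}{n_j}=m-1+\sum_{j=0}^{q-1}\kappa_j.$$

If $r=0$, then $c_j=1$, and $p_{S,i}>0$ says that $S$ is reachable. Hence $\sum_j\kappa_j=mK(\mathcal A,D)$, which proves Theorem 1.

For general $r$, we bound each probability in $\kappa_j$ by one:
$$\kappa_j\le\frac{(m-j-r)\binom{m}{j+r}}{\binom{m-j}{r}}=(m-j-r)\frac{\binom mj}{\binom{j+r}{j}}.$$
This proves Proposition 1. ∎

### B.2 Proof of Corollary 1

Fix $i$, $Z_{-i}$ and $j<q$, and suppose that $i\notin J_j(Z)$. Deleting a slot that does not attain the maximum leaves the maximizer unchanged. By induction over the rounds, the first $j$ selections thus coincide with those of the same rule run without slot $i$. These depend only on $Z_{-i}$. So at most one set of size $j$ is reachable, and $K(\mathcal A,D)\le q$.

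For weighted sampling, let the seed consist of independent standard exponential variables $E_{t,k}$. In round $t$, select the remaining slot $k$ that maximizes $w(x_k,H)/E_{t,k}$. This implements the required probabilities. For a fixed seed, the preceding argument applies unchanged. ∎

### B.3 Proof of Theorem 2

The upper bounds are Corollaries 1 and 2. We prove the two lower bounds together, writing $K$ for $K_{\rm util}$ or $K_{\rm all}$. We fix $m$ and $q$ and let an integer $L$ tend to infinity.

**Points and labels.** Labels lie in $\mathbb Z_L$. Every point has a *type* (ordinary, key or master), a *color* in $\mathbb Z_L$, and a tie-breaker $u\in[0,1)$. Keys also have a *code*. The *signature* of a set $h$ of ordinary examples is
$$\operatorname{sig}(h)=\begin{cases}\text{sum of labels}\in\mathbb Z_L&\text{in the utility-based case,}\\ (\text{sum of colors},\ \text{sum of labels})\in\mathbb Z_L^2&\text{in the general case.}\end{cases}$$
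In particular, $\operatorname{sig}(\emptyset)=0$. Codes take values in the same group as signatures. Let $\theta\in\{L^{-1},L^{-2}\}$ be the inverse of its size.

**The pool algorithms.** During a run, a point is *vetoed* if its color equals the label of a previously selected key or master. A key *matches* if its code equals the signature of the set of ordinary examples selected so far. We define the utility
$$U=u+\begin{cases}3&\text{for a master,}\\ 2&\text{for an unvetoed matching key,}\\ 1&\text{for an unvetoed ordinary point,}\\ 0&\text{otherwise.}\end{cases}$$
The utility-based algorithm follows $U$.

The general algorithm also follows $U$, with one exception. Suppose that the pool consists of one key and $m-1$ ordinary points. Suppose also that some set of at most $q-1$ ordinary points has a color sum equal to the first component of the key's code. The algorithm then selects the first such set in a fixed order, and follows $U$ afterwards.

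**The distributions.** Colors, tie-breakers and labels are uniform, and independent of each other and of types and codes. Let $\delta=L^{-4}$ and $\xi=L^{-1/m}$.

- Under $D$, a point is ordinary with probability $1-\delta$. Otherwise, it is a key with a uniform code.
- Under $D'$, a point is ordinary with probability $\xi/2$, a key with code $0$ with probability $\xi/2$, and a master otherwise.

Fix any emulator. We will bound its stream length under $D$. Throughout, we use that all its selections are output, and that the label of a selected point is uniform given everything seen up to the selection.

We first use $D'$ to show that the emulator rarely selects one of the first $m-1$ points.

**Lemma 2.** *Let $t\le m-1$. Prescribe, for each of the first $t$ stream points, whether it is ordinary or a key with code $0$. Conditional on this pattern, the emulator selects one of these points with probability at most $\pi=2^m(1+m^4)L^{-1/m}$.*

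*Proof.* The conditional probability, call it $\pi'$, is the same under $D$ and $D'$. We work under $D'$. Say that an output has a *clash* if it contains a master, and a non-master whose color equals that master's label.

Suppose that the pool algorithm produces a clash, involving the non-master $z$. The pool contains a master, so the algorithm follows $U$ and selects all masters before $z$. Thus $z$ is vetoed when it is selected. Since $q<m$, another point $z'$ remains at that time, and its utility is below one.

We claim that $z'$ is vetoed as well. Otherwise, it is an unvetoed key with code $0$ that does not match, so an ordinary point has already been selected. But when the first ordinary point was selected, $z'$ was an unvetoed matching key and had higher utility. This is a contradiction.

A clash thus requires two pool points whose colors both occur among the pool's labels. As colors are independent of labels, $\Pr[\text{clash}]\le m^4/L^2$. Moreover, the output contains no master with probability $\xi^m=1/L$.

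Let $E$ be the event that the pattern occurs and the emulator selects one of the first $t$ points. Then $\Pr[E]=(\xi/2)^t\pi'$. If $E$ occurs and a master is selected later, the first such master's label equals the color of the first selected point with probability $1/L$. Since the two output distributions agree,
$$(\xi/2)^t\pi'\le\Pr[\text{no master in the output}]+L\Pr[\text{clash}]\le\frac{1+m^4}{L}.$$
The claim follows from $\xi^t\ge\xi^{m-1}=L^{-1+1/m}$. ∎

From now on, we work under $D$. We consider two properties of an output.

- It has an *orphan* if it contains a key whose code is not the signature of any set of ordinary examples in the output.
- It has a *violation* if it contains a key, a set $h$ of ordinary examples whose signature is the key's code, and an ordinary point outside $h$ whose color is the key's label.

**Lemma 3.** *Let $\gamma=4^m/L$. The output of the pool algorithm satisfies*
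$$\Pr[\text{contains a key}]\ge m\delta(1-\delta)^{m-1}(1-\gamma)K\theta,$$
$$\Pr[\text{orphan}]\le m^2\delta^2,\qquad \Pr[\text{violation}]\le m^2\delta^2+\frac{m^22^m\gamma\,\delta\theta}{L}.$$

*Proof.* The pool has two or more keys with probability at most $m^2\delta^2$. It has exactly one with probability $m\delta(1-\delta)^{m-1}$, and we condition on this.

Until the key is selected, nothing is vetoed, and an ordinary point is available because $q\le m-1$. The key is therefore selected only when it matches. This proves the bound on orphans.

Let $G$ be the event that distinct subsets of the ordinary examples have distinct color sums and distinct label sums. Two given subsets agree in a given sum with probability $1/L$, so $\Pr[G^c]\le\gamma$. The key's code and label are uniform, and independent of each other and of the ordinary examples.

On $G$, there are $K$ distinct codes for which the key is selected. In the utility-based case, these are the signatures of the $j$ ordinary examples with the largest tie-breakers, for $0\le j<q$. In the general case, they are the signatures of all sets $h$ with $|h|<q$. Indeed, such an $h$ is the only set with its color sum, so it is selected first, and the key then matches. This proves the first bound.

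On $G$, a violation is impossible. The set $h$ would have to be the set selected before the key, as signatures are distinct. The offending point would thus be selected after the key, while vetoed. As colors are distinct, it is the only vetoed ordinary point. Since $q<m$, another ordinary point with higher utility would still be available, a contradiction.

On $G^c$, a violation requires the code to be one of at most $2^m$ signatures, and the key's label to be one of at most $m$ colors. This has conditional probability at most $2^m\theta\cdot m/L$, which proves the last bound. ∎

We now return to the emulator. Consider the first key that it selects, if any. Let $\sigma$ be its code, and let $A$ be the set of ordinary examples selected before it. We call the selection

- *on time* if $\sigma=\operatorname{sig}(A)$,
- *late* if it is not on time, but $\sigma=\operatorname{sig}(h)$ for some $h\subsetneq A$,
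- *early* otherwise.

**Early selections.** After an early selection, the output has an orphan unless some set containing a later example has signature $\sigma$. Each of the at most $m$ later selections creates at most $2^m$ new sets. Each of these has the correct label sum with probability $1/L$. For $L\ge m2^{m+1}$, an orphan thus results with probability at least $1/2$. By Lemma 3,
$$\Pr[\text{early}]\le2m^2\delta^2.\tag{2}$$

**Late selections.** Before the key's label is revealed, fix $h\subsetneq A$ with signature $\sigma$, and a point in $A\setminus h$. With probability $1/L$, the label equals the color of this point, which creates a violation. By Lemma 3,
$$\Pr[\text{late}]\le Lm^2\delta^2+m^22^m\gamma\,\delta\theta.\tag{3}$$

**On-time selections.** The event $\{T\ge t\}$ and the set of examples selected before step $t$ are independent of the $t$-th example. An on-time selection at step $t$ requires this example to be a key with one prescribed code. It therefore has probability at most $\delta\theta\Pr[T\ge t]$.

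For $t\le m-1$, we obtain a better bound by distinguishing three cases.

1. An earlier stream point is a key. This contributes at most $m\delta\cdot\delta\theta$.
2. All earlier points are ordinary, and one of them was selected. By Lemma 2, this contributes at most $\pi\delta\theta$.
3. All earlier points are ordinary, and none was selected. Then the $t$-th point is a key with code $0$, and it is selected. By Lemma 2, this contributes at most $\pi\delta\theta$.

With $\beta=m\delta+2\pi$, the total is at most $\beta\delta\theta$. Lemma 2 also gives $\Pr[T<m]\le m\delta+\pi\le\beta$, since the emulator must select a point before stopping. Hence $\sum_{t\ge m}\Pr[T\ge t]\le\mathbb E[T]-(m-1)(1-\beta)$, and
$$\Pr[\text{on time}]\le\delta\theta\,\big(\mathbb E[T]-(m-1)+2m\beta\big).\tag{4}$$

The left-hand sides of (2), (3) and (4) sum to the probability that the output contains a key. We apply Lemma 3, divide by $\delta\theta$, and use $\delta/\theta\le L^{-2}$:
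$$\mathbb E[T]\ge m-1+mK(1-\delta)^{m-1}(1-\gamma)-2m\beta-m^22^m\gamma-\frac{(L+2)m^2}{L^2}.$$
The right-hand side does not depend on the emulator, and it tends to $m-1+mK$ as $L\to\infty$. ∎

### B.4 Proof of Proposition 2

In both constructions, labels are independent fair bits, every point carries a uniform tie-breaker, and a point is a key with probability $\delta$. We will define when a key *matches* a set of examples. An output is *good* if it contains exactly one key, and this key matches the other examples. It is *faulty* if it contains a key and is not good.

**Utility-based algorithms.** Points that are not keys are red or blue with equal probability. A key has a uniform code $(j,\rho)\in\{0,\dots,q-1\}\times\{0,1\}$. It matches a set that contains exactly $j$ red points, with labels of parity $\rho$.

Until a key has been selected, the algorithm prefers keys that match the current selection, then red points, then blue points, then other keys. Afterwards, it prefers blue points, then red points, then keys. Within each group, it follows the tie-breakers.

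Consider a pool with exactly one key. The key is selected only when it matches. Since $\rho$ is uniform, this has probability at most $1/2$ given the other examples. Suppose that the other $m-1$ points include at least $q-1$ of each color. Then the probability is exactly $1/2$, and the output is good whenever the key is selected.

By Chebyshev's inequality and $q\le m/3$, the condition on the colors fails with probability at most
$$\frac{(m-1)/4}{\big(\frac{m-1}{2}-q+2\big)^2}\le\frac{9(m-1)}{(m+9)^2}\le\frac9{40}.$$
Therefore,
$$\Pr[\text{good}]-\Pr[\text{faulty}]\ge\frac{m\delta}{2}\cdot\frac{11}{20}-O(\delta^2),\tag{5}$$
where the implicit constant depends only on $m$.

Now consider the first key that the emulator selects. At each step, a key matching the current selection arrives with probability at most $\delta/(2q)$. So the first selected key matches with probability at most $\delta\,\mathbb E[T]/(2q)$.

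Suppose that it does not match. If at least $j$ red points have already been selected, the output is faulty. Otherwise, a good output requires the label of the $j$-th selected red point, which is still unseen, to complete the parity $\rho$. In both cases, the output is at least as likely to be faulty as good. Thus
$$\Pr[\text{good}]-\Pr[\text{faulty}]\le\frac{\delta}{2q}\,\mathbb E[T].\tag{6}$$
Combining (5) and (6) gives $\mathbb E[T]\ge\frac{11}{20}mq-O(\delta)$, which is at least $mq/2$ for small $\delta$.

**General algorithms.** Points that are not keys are called ordinary and have a uniform color in $\mathbb Z_L$. A key has a uniform code $(v,\rho)\in\mathbb Z_L\times\{0,1\}$. It matches a set of exactly $q-1$ ordinary examples with color sum $v$ and label parity $\rho$.

If the pool has exactly one key and some $q-1$ ordinary points have color sum $v$, the algorithm selects such points. It then selects the key if it matches. In all other situations, it selects ordinary points whenever possible.

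A faulty output requires two keys in the pool. As in Lemma 3, all color sums are distinct with probability at least $1-4^m/L$. Hence
$$\Pr[\text{good}]-\Pr[\text{faulty}]\ge m\delta(1-\delta)^{m-1}\Big(1-\frac{4^m}{L}\Big)\frac{\binom{m-1}{q-1}}{2L}-m^2\delta^2.$$
The argument for (6) applies with ordinary points in place of red ones and with $j=q-1$. It bounds the left-hand side by $\delta\,\mathbb E[T]/(2L)$. Taking $\delta=L^{-2}$ and $L\to\infty$ gives $\mathbb E[T]\ge m\binom{m-1}{q-1}-o(1)$.

Finally, $\binom{m-1}{j-1}/\binom{m-1}{j}=j/(m-j)\le1/2$ for $1\le j\le m/3$. So $K_{\rm all}<2\binom{m-1}{q-1}$, and the claim holds for large $L$. ∎

### B.5 Proof of Proposition 3

**Part 1.** Let points be uniform on $[0,1)$, and let $N=\binom mq$. The pool algorithm selects the $q$ points whose sum modulo one is smallest. Call a set of $q$ points *small* if this sum is below $1/N$.

Each of two distinct $q$-subsets of the pool has a point that the other lacks. Their sums modulo one are therefore independent and uniform. So the number $W$ of small subsets has $\mathbb E[W]=1$ and $\mathbb E[W^2]\le2$. By the Cauchy–Schwarz inequality, the pool output is small with probability $\Pr[W>0]\ge1/2$.

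If the emulator's output is small, its most recent point forms a small set with $q-1$ of the at most $b-1$ points selected earlier. Given the past, a new point does so with probability at most $\binom{b-1}{q-1}/N=1/M$. Summing over the steps gives $\frac12-\varepsilon\le\mathbb E[T]/M$.

**Part 2.** A point $(k,c,u)$ is uniform on $[q]\times\{0,1\}\times[0,1)$, and labels are independent fair bits. We call $k$ its *level* and $(k,c)$ its *class*. The utility in round $t$ is $u+\mathbb I[(k,c)=(t,y_{t-1})]$, where $y_{t-1}$ is the previous label and $y_0=0$.

An output is a *chain* if it has one point of each level, the point of level one has $c=0$, and every other point's bit $c$ equals the label at the preceding level. A point is *high* if $u\ge1-2q/m$, so the high points of a class have mass $1/m$. Let $V\in[0,q]$ be the number of high points in the output if it is a chain, and zero otherwise.

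With probability at least $1-2qe^{-m/(2q)}\ge7/8$, all classes occur in the pool. In that case, the output is a chain, and round $t$ selects the point of class $(t,y_{t-1})$ with the largest $u$. Since $y_{t-1}$ is independent of the unlabeled pool, this class contains a high point with probability $1-(1-1/m)^m\ge1-1/e$. The pool algorithm thus has $\mathbb E[V]\ge q(1-1/e-1/8)\ge q/2$, and the emulator has
$$\mathbb E[V]\ge\big(\tfrac12-\varepsilon\big)q.\tag{7}$$

Call a selection at level $k$ a *gamble* if a point of level $k+1$ was selected earlier. The gamble is *won* if the new label equals the bit $c$ of the first such point. This has conditional probability $1/2$, and a chain requires all gambles to be won. From any time on, the probability of making at least $s$ further gambles and ending with a chain is thus at most $2^{-s}$.

Call a selection *orderly* if it has level one, or if a point of the preceding level was selected earlier. In a chain, the number of selections that are not orderly equals the number of gambles. They contribute at most $\sum_{s\ge1}2^{-s}=1$ to $\mathbb E[V]$.

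For orderly selections, fix a step at which the emulator is still reading and can still produce a chain. Suppose that the levels not yet selected form $F$ maximal intervals. To contribute to $V$, the new point must be high, lie at the first level of one of these intervals, and have the prescribed bit $c$. This has probability at most $F/m$.

At least $F-1$ of the intervals end just before a selected level. Completing the chain therefore requires at least $F-1$ further gambles, none of whose labels has been seen. The step thus contributes at most $F2^{1-F}/m\le1/m$ in expectation.

Summing over the steps gives $\mathbb E[V]\le1+\mathbb E[T]/m$. Together with (7), this proves the claim. ∎

### B.6 Proof of Corollary 3

Proposition 3 with $\varepsilon=0$ gives $T^\star_{\rm all}(b)\ge M/2$. The other lower bound follows from
$$M=\frac mq\prod_{s=1}^{q-1}\frac{m-s}{b-s}\ge\frac mq\Big(\frac mb\Big)^{q-1}.$$

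For the upper bounds, let $r=b-q$ and note that $r+1\ge b/q$. For $j<q$,
$$\frac{\binom mj}{\binom{j+r}{j}}=\prod_{s=1}^{j}\frac{m-s+1}{r+s}\le\Big(\frac{qm}{b}\Big)^{q-1}.$$
Proposition 1 then gives $\mathbb E[T]\le m+qm(qm/b)^{q-1}\le2q^q\,m(m/b)^{q-1}$.

Now assume $b\le m-q$. The $j$-th summand in Proposition 1 is at most
$$a_j=m\binom{m-1}{j}\Big/\binom{j+r}{j}.$$
For $j\le q-2$, we have $a_{j+1}/a_j=(m-1-j)/(j+r+1)\ge1$. Hence $m=a_0\le a_1\le\dots\le a_{q-1}=qM$, and $\mathbb E[T]\le(q+1)\,a_{q-1}=q(q+1)M$. ∎
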